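\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{cite}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{prop}{Proposition}
\newtheorem{remark}{Remark}

\newcommand{\dfn}{\triangleq}
\newcommand{\R}{\mathbb{R}}
\DeclareMathOperator{\E}{\mathbb{E}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Var}{Var}
\newcommand{\norm}[1]{\lVert#1\rVert}
\newcommand{\ip}[2]{\langle#1,#2\rangle}
\newcommand{\JMS}{J_{\mathrm{MS}}}
\newcommand{\JHT}{J_{\mathrm{HT}}}
\newcommand{\JHI}{J_{\mathrm{HI}}}
\newcommand{\GHT}{G_{\mathrm{HT}}}
\newcommand{\GHI}{G_{\mathrm{HI}}}

\begin{document}
\title{The Price of Hierarchy in Altruistic Estimation\\ with Log-Concave Posteriors}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In altruistic estimation, a team of information-sharing agents is charged the squared error of its best member. A heterarchical team chooses its estimates jointly. In a hierarchical team the first agent reports the posterior mean, and each later agent responds optimally to its predecessors. We determine how much is lost by hierarchy when the posterior is log-concave, in any dimension. With two agents, the hierarchical team obtains at least $16/27$ of the optimal cost reduction, and its cost is at most $20/9$ times the optimal cost. Both constants are attained. With $k\ge3$ agents, it forfeits at most a fraction $2/(\ln k-1)$ of the optimal reduction. For every sufficiently large $k$ we construct a log-concave posterior on which it forfeits at least $10^{-4}/\ln k$. The worst-case loss is therefore of exact order $1/\ln k$, whereas the classical guarantee from submodularity allows a loss of $1/e$. For log-concave posteriors we also show that the ratio of the two costs is bounded by a universal constant, and that $k$ agents can divide the minimum mean squared error by at most $k^2$, which is sharp.
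\end{abstract}

\section{Introduction}\label{sec:intro}
Many missions succeed as soon as one of several attempts succeeds. When every attempt is aimed at an estimate of the same unknown quantity, the estimates should be dispersed, even though this makes most of them individually suboptimal. Stein and Oshman~\cite{SO} formalized this idea for two agents under the name of altruistic estimation, and proposed a heterarchical and a hierarchical way of carrying it out.

To see the difference between the two, consider an aircraft that drops supply packages near a stranded party whose position is uncertain. Only the package that lands nearest to the party matters. If the number of packages is known in advance, all aiming points can be optimized together. This is the heterarchical approach. If the flight may be cut short at any moment, the crew may prefer to aim the first package at the mean position, and each further package at the point that best complements the earlier ones. This is the hierarchical approach. A designer who adopts it would like to know how much could have been gained by planning jointly.

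For two agents and a Gaussian posterior, the answer is given in~\cite{SO}. If $\lambda_1$ is the largest eigenvalue of the posterior covariance, the heterarchical approach lowers the minimum mean squared error (MMSE) by $(2/\pi)\lambda_1$, and the hierarchical approach lowers it by about $0.405\lambda_1$. We ask how far these figures can move when the Gaussian assumption is relaxed and the team is enlarged. Some assumption is needed. For a posterior with two equally likely values, the heterarchical cost is zero and the hierarchical cost is not. We assume that the posterior is log-concave. This covers linear measurements with Gaussian, Laplace or uniform noise, under any log-concave prior and any convex constraint on the parameter.

Under this assumption, and in every dimension, we obtain the following results.
\begin{enumerate}
\item We bound what any team can achieve. The cost of $k$ agents is at least the MMSE divided by $k^2$, and their cost reduction grows no faster than $\ln^2k$ (Theorems~\ref{th:k2} and~\ref{th:growth}). Both bounds are sharp, the second in its order.
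\item We show that the largest fraction of the cost reduction that can be lost by hierarchy is of order $1/\ln k$ (Theorems~\ref{th:upper} and~\ref{th:lower}). Our example also shows that no other rule for ranking the agents attains a better order for all team sizes.
\item We bound the ratio of the hierarchical cost to the heterarchical cost by a constant that does not depend on the team size, the dimension or the posterior (Theorem~\ref{th:cost}).
\item For two agents we find the exact constants. The coefficient $2/\pi$ can rise to $3/4$ and no further. Hierarchy retains at least $16/27$ of the reduction and multiplies the cost by at most $20/9$ (Theorem~\ref{th:two}).
\end{enumerate}

Section~\ref{sec:problem} states the problem and reviews related work. Section~\ref{sec:general} treats teams of any size, and Section~\ref{sec:two} treats two agents. Conclusions follow in Section~\ref{sec:conclusions}. The three longer proofs are given in Appendices.

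\section{Problem Formulation}\label{sec:problem}
Let $\theta\in\R^n$ be a random parameter and let $Z$ be the shared measurements. We fix a realization of $Z$, and all probabilities and expectations are conditional on it. Put $X\dfn\theta-\E\theta$. Unless stated otherwise, $X$ has a log-concave density. Its covariance matrix is $R$, the largest eigenvalue of $R$ is $\lambda_1$, and the MMSE is $\JMS=\tr R$. Estimates are measured from the posterior mean, so the MMSE estimate is $0$.

For a finite nonempty set $A\subset\R^n$ of estimates, let $d_A(x)\dfn\min_{a\in A}\norm{x-a}$. The \emph{cost} and the \emph{cost reduction} of $A$ are
\begin{equation}
J(A)\dfn\E d_A(X)^2,\qquad G(A)\dfn\JMS-J(A).
\end{equation}
The heterarchical cost of $k$ agents is $\JHT(k)\dfn\min_{|A|\le k}J(A)$. A \emph{hierarchical sequence} is defined by
\begin{equation}\label{eq:hier}
a_1=0,\qquad a_j\in\arg\min_{a\in\R^n}J(\{a_1,\dots,a_{j-1},a\}),\quad j\ge2,
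\end{equation}
and its cost is $\JHI(k)\dfn J(\{a_1,\dots,a_k\})$. The corresponding reductions are $\GHT(k)$ and $\GHI(k)$. All our statements hold however ties are broken in~\eqref{eq:hier}.

The minima above are attained. In a heterarchical solution, the $k$ Voronoi regions have positive probability and each estimate is the centroid of its region~\cite{GL}. In a hierarchical sequence, the Voronoi region of $a_j$ with respect to $\{a_1,\dots,a_j\}$ has positive probability and centroid $a_j$~\cite{LP}.

\begin{remark}
For $k=2$ these are the two problems of~\cite{SO}, and $G/\JMS$ is the relative cost reduction used there. Every inequality below that is linear in the costs, with constant coefficients, remains valid after averaging over $Z$.
\end{remark}

The heterarchical problem is optimal quantization of the posterior~\cite{GL}. It is also studied under the names of principal points~\cite{Flury} and list estimation~\cite{Zlatanov,Merhav}. In one dimension, the entropy bound in~\cite{Merhav} and the comparison of entropy with variance in~\cite{MK} already give the order $k^{-2}$ of Theorem~\ref{th:k2}, with a smaller constant. Uniqueness of the two-point solution for scalar log-concave laws is treated in~\cite{NP} and the references therein.

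Hierarchical sequences are the greedy quantization sequences of Luschgy and Pag\`es~\cite{LP}. Under moment conditions, their cost decays at the optimal rate $k^{-2/n}$, and nonasymptotic bounds in terms of moments or of the density are known~\cite{LP,ELP}. Those bounds do not compare the greedy cost with the optimal cost at the same $k$. The standard comparison at the same $k$ rests on submodularity~\cite{NWF} (see~\cite{HT} for its use in clustering). In our setting it reads
\begin{equation}\label{eq:classical}
\GHI(k)\ge\bigl[1-(1-1/k)^{k-1}\bigr]\GHT(k),
\end{equation}
and the factor in brackets is always below $1-1/e$. In finite metric spaces, nested solutions of the $k$-median problem whose cost is within a constant factor of optimal can be built by a rule different from~\eqref{eq:hier}~\cite{MP}. We are not aware of an earlier guarantee for~\eqref{eq:hier} that tends to one uniformly over log-concave laws of all dimensions.

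\section{Teams of Any Size}\label{sec:general}
\subsection{Preliminary Calculations}
Write $x_+\dfn\max(x,0)$, and define
\begin{equation}
\ell_a(x)\dfn\norm{x}^2-\norm{x-a}^2=2\ip{a}{x}-\norm{a}^2,\qquad h_A\dfn\max_{a\in A}\ell_a .
\end{equation}
The function $h_A$ is convex, and $G(A)=\E h_A(X)$. Adding an estimate $c$ to $A$ increases $G$ by $\E(\ell_c-h_A)_+(X)$. If $c$ is the centroid of a set $V$ of probability $p$, then
\begin{equation}\label{eq:centroid}
\E[\ell_c(X);\,X\in V]=p\norm{c}^2 .
\end{equation}
For any finite set $C$ we have $h_C\le h_A+\sum_{c\in C}(\ell_c-h_A)_+$. Taking $C$ to be a heterarchical solution gives the basic inequality of~\cite{NWF}:
\begin{equation}\label{eq:step}
\GHI(j)-\GHI(j-1)\ge\frac{\GHT(m)-\GHI(j-1)}{m},\qquad j\ge2,\ m\ge1 .
\end{equation}

We use two standard facts~\cite{Prekopa}. The one-dimensional marginals of $X$ have log-concave densities. Also, the law $P$ of $X$ satisfies $P(tK+(1-t)K')\ge P(K)^tP(K')^{1-t}$ for convex sets $K,K'$ and $0<t<1$.

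The next lemma says that an agent who rarely wins can win only by a small margin. Its proof is the familiar comparison of a log-concave tail with an exponential one.

\begin{lemma}\label{lem:margin}
Let $w:\R^n\to\R$ be concave, and let $W=w(X)$ be integrable. If $p\dfn\Pr(W>0)\in(0,1/e)$, then
\begin{equation}
\bigl(\ln(1/p)-1\bigr)\E W_+\le-p\E W .
\end{equation}
\end{lemma}
\begin{proof}
The function $S(t)=\Pr(W>t)$ is log-concave, and it is positive near $0$. A supporting line of $\ln S$ at $0$ gives $S(t)\le pe^{-bt}$ for all real $t$. Here $b>0$, because $S(t)\to1$ as $t\to-\infty$. Hence $\E W_+\le p/b$. With $t_0=(\ln p)/b$ we also have
\[
\E W\le t_0+\int_{t_0}^\infty S(t)\,dt\le\frac{\ln p+1}{b}.
\]
The two bounds together give the claim.
\end{proof}

\subsection{Heterarchical Altruistic Estimation}
Our first bound limits the cost of any team. It is proved in Appendix~\ref{app:k2}.

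\begin{theorem}\label{th:k2}
For every log-concave posterior and every $k\ge1$, we have $\JHT(k)\ge\JMS/k^2$. Equality holds for the uniform distribution on an interval.
\end{theorem}

In high dimension the reduction may be a small part of $\JMS$, and Theorem~\ref{th:k2} then says little. The next bound controls the reduction itself.

\begin{theorem}\label{th:growth}
For every log-concave posterior, the sequence $\GHT(k)/(\ln k-1)^2$, $k\ge3$, is nonincreasing.
\end{theorem}
\begin{proof}
Let $k\ge4$, and let $C=\{c_1,\dots,c_k\}$ be a heterarchical solution whose regions have probabilities $p_i$. By~\eqref{eq:centroid}, $\GHT(k)=\sum_ip_i\norm{c_i}^2$. Put $\delta=\GHT(k)-\GHT(k-1)\ge0$, $C_i=C\setminus\{c_i\}$ and $W_i=(\ell_{c_i}-h_{C_i})(X)$. Then $W_i$ is a concave function of $X$, $\Pr(W_i>0)=p_i$, and
\[
\E(W_i)_+=\GHT(k)-G(C_i)\ge\delta,\qquad
-\E W_i=\norm{c_i}^2+G(C_i)\le\norm{c_i}^2+\GHT(k-1).
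\]
It follows that
\[
\delta\bigl(\ln(1/p_i)-1\bigr)\le p_i\bigl(\norm{c_i}^2+\GHT(k-1)\bigr).
\]
Indeed, this is Lemma~\ref{lem:margin} if $p_i<1/e$, and otherwise the left side is nonpositive. We sum over $i$ and use $\sum_i\ln(1/p_i)\ge k\ln k$ to obtain
\begin{equation}
k(\ln k-1)\,\delta\le\GHT(k)+\GHT(k-1).
\end{equation}
Let $x=1/[k(\ln k-1)]\in(0,1)$. Since $\ln k-\ln(k-1)\ge1/k$,
\[
\frac{\GHT(k-1)}{\GHT(k)}\ge\frac{1-x}{1+x}\ge(1-x)^2\ge\Bigl(\frac{\ln(k-1)-1}{\ln k-1}\Bigr)^2.\qedhere
\]
\end{proof}

\begin{remark}
The order $\ln^2k$ cannot be lowered. Let $X\in\R^k$ have independent centered Gumbel coordinates, and let $e_1,\dots,e_k$ be the standard basis. By~\eqref{eq:maxstable} below, the estimates $(\ln k)e_i$ give a reduction of exactly $\ln^2k$. On the other hand $\GHT(3)\le3\lambda_1=\pi^2/2$, because three estimates span at most three dimensions.
\end{remark}

\subsection{Hierarchical Altruistic Estimation}
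Theorem~\ref{th:growth} shows that a heterarchical team loses little when a fixed fraction of its members is dismissed. This is enough to make hierarchy almost free in large teams.

\begin{theorem}\label{th:upper}
For every log-concave posterior and every $k\ge3$,
\begin{equation}
\GHI(k)\ge\Bigl(1-\frac{2}{\ln k-1}\Bigr)\GHT(k).
\end{equation}
\end{theorem}
\begin{proof}
Setting $m=j$ in~\eqref{eq:step} gives $j\GHI(j)\ge(j-1)\GHI(j-1)+\GHT(j)$. Both reductions vanish for one agent, so
\begin{equation}\label{eq:average}
\GHI(k)\ge\frac1k\sum_{j=1}^k\GHT(j).
\end{equation}
For $3\le j\le k$, Theorem~\ref{th:growth} and the inequality $(1-x)^2\ge1-2x$ give
\[
\GHT(j)\ge\Bigl(1-\frac{2\ln(k/j)}{\ln k-1}\Bigr)\GHT(k).
\]
This also holds for $j=1,2$, where the right side is negative. We substitute in~\eqref{eq:average} and use $\sum_{j\le k}\ln(k/j)=\ln(k^k/k!)\le k$.
\end{proof}

The order $1/\ln k$ is the true one, and it cannot be improved by choosing the sequence with foresight.

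\begin{theorem}\label{th:lower}
For every sufficiently large $k$, with $N=\lfloor k/2\rfloor$, there is a log-concave density on $\R^{N+1}$ with the following properties.
\begin{enumerate}
\item[(a)] Every hierarchical sequence satisfies $\GHI(k)\le(1-10^{-4}/\ln k)\,\GHT(k)$.
\item[(b)] Every sequence $a_1,\dots,a_k$ of estimates, however chosen, satisfies
\[
G(\{a_1,\dots,a_m\})\le(1-10^{-4}/\ln k)\,\GHT(m)
\]
for at least one of $m=N$ and $m=k$.
\end{enumerate}
\end{theorem}

The construction is given in Appendix~\ref{app:lower}. A log-concave density has no separated modes. Nevertheless, $N$ Gumbel coordinates act like $N$ modes, indexed by the position of the largest coordinate. One further coordinate then reproduces the two-agent conflict of~\cite{SO} inside each mode. If the modes are truly separated, which log-concavity forbids, the loss in (b) does not tend to zero (Remark~\ref{rem:modes}).

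When $\JHT(k)$ is a very small part of $\JMS$, the ratio of the costs is more informative than the ratio of the reductions. It is also bounded, as we prove in Appendix~\ref{app:cost}.

\begin{theorem}\label{th:cost}
For every log-concave posterior and every $k\ge1$, we have $\JHI(k)\le4563\,\JHT(k)$.
\end{theorem}

\section{The Two-Agent Case}\label{sec:two}
In this section $k=2$, and we omit this argument from the notation.

\subsection{Exact Constants}
\begin{theorem}\label{th:two}
Let the posterior be log-concave, and let $r\dfn\tr R/\lambda_1\ge1$. Then
\begin{equation}\label{eq:two}
\GHT\le\frac34\lambda_1,\qquad
\GHI\ge\frac{16}{27}\GHT,\qquad
\frac{\JHI}{\JHT}\le\frac{36r-16}{36r-27}\le\frac{20}{9}.
\end{equation}
The uniform distribution on an interval gives equality throughout. For every $r>1$, the bound $(36r-16)/(36r-27)$ is the best one that holds in all dimensions.
\end{theorem}
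\begin{proof}
The two heterarchical estimates are the centroids of complementary half-spaces, and $\E X=0$. They therefore lie on a line through the origin. Let $u$ be a unit vector along that line, and put $Y=\ip{u}{X}$. The two regions are separated by a threshold on $Y$. Since $\ell_{bu}(X)=2bY-b^2$, estimates on the line give the same reduction for $X$ as for $Y$. Theorem~\ref{th:k2}, applied to $Y$, yields $\GHT\le\frac34\Var Y\le\frac34\lambda_1$.

Let $f$ be the density of $Y$ and let $Q$ be its quantile function. The distance between the two centroids produced by a split at $Q(p)$ is
\begin{equation}\label{eq:gap}
D(p)\dfn\frac1{1-p}\int_p^1Q-\frac1p\int_0^pQ
=\int_0^1\bigl[Q(tp+1-t)-Q(tp)\bigr]dt
=\int_0^1\!\!\int_0^{1-t}Q'(tp+v)\,dv\,dt .
\end{equation}
The function $Q'=1/(f\circ Q)$ is locally Lipschitz on $(0,1)$, and its derivative equals $\frac12(f^{-2})'\circ Q$ almost everywhere. This derivative is nondecreasing, because $f^{-2}$ is convex. So $Q'$ is convex, and~\eqref{eq:gap} shows that $D$ is convex.

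Since $\E Y=0$, the two centroids are $-(1-p)D(p)$ and $pD(p)$. By~\eqref{eq:centroid}, the level $p_*$ of the heterarchical split satisfies
\[
\GHT=p_*(1-p_*)D(p_*)^2 .
\]
The second hierarchical agent may use either centroid of any split of $Y$. Hence
\begin{equation}\label{eq:either}
\GHI\ge\max(p,1-p)\,p(1-p)D(p)^2,\qquad0<p<1 .
\end{equation}
If $p_*\notin[\frac13,\frac23]$, the choice $p=p_*$ gives $\GHI\ge\frac23\GHT$. Otherwise, by convexity, $D(p)\ge D(p_*)$ for $p=\frac13$ or for $p=\frac23$. Then~\eqref{eq:either} gives $\GHI\ge\frac4{27}D(p_*)^2$, while $\GHT\le\frac14D(p_*)^2$. This proves the second inequality.

With $g=\GHT/\lambda_1\le\frac34$, we now have
\[
\frac{\JHI}{\JHT}\le\frac{r-16g/27}{r-g}\le\frac{r-4/9}{r-3/4},
\]
which is the third inequality.

Next let $Y$ be uniform on $[-1,1]$. Then $D\equiv1$ and $\Var Y=\frac13$, so $\GHT=\frac14$ and $\GHI=\max_pp(1-p)^2=\frac4{27}$. This gives equality in~\eqref{eq:two}.

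For $r>1$, form $X$ by appending to this $Y$ a number $m>r-1$ of independent centered Gaussian coordinates, each of variance $(r-1)/(3m)$. Then $\lambda_1=\frac13$, $\tr R=r/3$ and $\GHT=\frac14$. Moreover,
\[
\GHI=\sup_{\norm u=1}\Bigl[\E\ip uX^2-\min_{b\in\R}\E d_{\{0,b\}}(\ip uX)^2\Bigr].
\]
The square root of each term in brackets is $1$-Lipschitz in $\ip uX$ for the $L^2$ norm. As $m\to\infty$, $\ip uX\to u_1Y$ in $L^2$, uniformly in $u$. Hence $\GHI\to\frac4{27}$, and the cost ratio tends to the stated bound.
\end{proof}

\begin{remark}
The proof of the constant $16/27$ uses only a finite variance and the convexity of $f^{-2}$ for every marginal density $f$. It therefore also covers multivariate Student posteriors with more than two degrees of freedom.
\end{remark}

\subsection{Numerical Illustration}
Table~\ref{tab} lists three scalar posteriors of unit variance. The Gaussian values are those of~\cite{SO}. In terms of the retained reduction, the Gaussian case is already close to the worst log-concave case.

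\begin{table}[h]
\caption{Two agents and a scalar posterior of unit variance.}\label{tab}
\centering
\begin{tabular}{lcccc}
\hline\hline
Posterior & $\GHT$ & $\GHI$ & $\GHI/\GHT$ & $\JHI/\JHT$\\
\hline
Laplace & $1/2$ & $1/e$ & $0.736$ & $1.26$\\
Gaussian & $2/\pi$ & $0.405$ & $0.636$ & $1.64$\\
Uniform & $3/4$ & $4/9$ & $0.593$ & $2.22$\\
\hline\hline
\end{tabular}
\end{table}

\section{Conclusions}\label{sec:conclusions}
For log-concave posteriors, the advantage of heterarchical over hierarchical estimation is limited in a way that does not depend on the dimension. With two agents, the uniform distribution on an interval gives both the largest benefit of altruism and the largest price of hierarchy. With $k$ agents, the worst-case fraction of the benefit lost by hierarchy is of order $1/\ln k$.

The constants for large teams remain open. Those in Theorems~\ref{th:upper} and~\ref{th:lower} are far apart, and we have not tried to optimize the constant in Theorem~\ref{th:cost}. We do not know whether the two-agent value $20/9$ bounds the cost ratio for every $k$.

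\appendices
\section{Proof of Theorem~\ref{th:k2}}\label{app:k2}
Let $A_i$ be the set of $i$th coordinates of the points of $A$. Then $d_A(x)^2\ge\sum_id_{A_i}(x_i)^2$. It therefore suffices to show that
\begin{equation}\label{eq:scalar}
\Var Y\le k^2\E d_C(Y)^2
\end{equation}
for every scalar log-concave $Y$ and every $C\subset\R$ with $|C|\le k$. We first treat log-affine densities. We then reduce the general case to them by the extreme point method of~\cite{FG}.

\begin{lemma}\label{lem:affine}
Inequality~\eqref{eq:scalar} holds if the density of $Y$ is log-affine on a bounded interval $I$ and vanishes elsewhere.
\end{lemma}
\begin{proof}
The uniform density is a limit of the others. After scaling, we may therefore take the density proportional to $e^x$. For an interval $K$ with center $m$ and half-length $h$, direct integration gives
\[
v(K)\dfn\min_c\int_K(x-c)^2e^x\,dx=2e^m\,\frac{\sinh^2h-h^2}{\sinh h},\qquad
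\omega(K)\dfn\int_Ke^{x/3}dx=6e^{m/3}\sinh\frac h3 .
\]
Thus $\rho(h)\dfn\omega(K)^3/v(K)$ depends on $h$ alone. We have
\begin{align*}
2(\sinh^2h-h^2)&=\sum_{j\ge2}\frac{(2h)^{2j}}{(2j)!},\\
8\sinh h\,\sinh^3\tfrac h3&=\cosh2h-3\cosh\tfrac{4h}3+3\cosh\tfrac{2h}3-1=\sum_{j\ge2}b_j\frac{(2h)^{2j}}{(2j)!},
\end{align*}
where $b_j=1-3(4/9)^j+3(1/9)^j$ increases with $j$. So $\rho(h)$ is a constant times a weighted average of the $b_j$. As $h$ grows, the ratio of each weight to every earlier weight grows. Hence $\rho$ is increasing.

Let $h$ now be the half-length of $I$. The Voronoi regions of $C$ divide $I$ into at most $k$ intervals $K_j$, and
\[
\sum_jv(K_j)\ge\frac{1}{\rho(h)}\sum_j\omega(K_j)^3\ge\frac{\omega(I)^3}{k^2\rho(h)}=\frac{v(I)}{k^2}.\qedhere
\]
\end{proof}

For general $Y$, truncation and translation allow us to assume that $\E Y=0$ and $|Y|\le T$. The set $\mathcal P$ of centered log-concave laws on $[-T,T]$, including the point mass at $0$, is weakly compact. Suppose that
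\[
\Psi(\nu)\dfn\int\bigl(x^2-k^2d_C(x)^2\bigr)\,d\nu
\]
has a positive maximum on $\mathcal P$. Among the maximizers choose one, $\nu$, that maximizes the continuous and strictly convex functional $\sum_{j\ge1}2^{-j}(\int(x/T)^jd\nu)^2$. Since $\Psi$ is linear, $\nu$ is not the midpoint of two distinct members of $\mathcal P$. It is not the point mass, at which $\Psi\le0$. So it has a density $e^{-V}$ on an interval, with $V$ convex.

By Lemma~\ref{lem:affine}, $V$ is not affine in the interior of that interval. The measure $V''$ thus gives positive mass to some compact subinterval of the interior. Let $\psi$ be a convex function on $\R$ whose second derivative is the restriction of $V''$ to that subinterval. By subtracting an affine function we arrange that $\int\psi\,d\nu=\int x\psi\,d\nu=0$. On the support of $\nu$, the function $\psi$ is bounded and not identically zero.

For small $\epsilon>0$, the functions $(1\pm\epsilon\psi)e^{-V}$ are distinct centered probability densities. They are log-concave, because $(\ln(1\pm\epsilon\psi))''\le2\epsilon\psi''\le V''$ as measures. Their midpoint is $\nu$, which is a contradiction. This proves~\eqref{eq:scalar}. For a uniform distribution, the midpoints of $k$ equal subintervals give equality.\hfill$\square$

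\section{Proof of Theorem~\ref{th:lower}}\label{app:lower}
The proof has four stages.
\begin{enumerate}
\item We define the posterior and exhibit good heterarchical estimates.
\item We show that, up to a negligible error, any set of estimates can be analyzed as $N$ scalar problems.
\item We bound the scalar problems and deduce part (b).
\item We show that a hierarchical sequence places an estimate near the mean of each scalar problem that it enters, and deduce part (a).
\end{enumerate}
Throughout, $N\to\infty$, and $C$ denotes absolute constants. All $o(\cdot)$ terms are uniform in the estimates.

\subsection{The Posterior}
Put $L=\ln N$, $\kappa=1/288$ and $s=\sqrt{2\kappa L}$. Let
\[
X=(\xi,sY)\in\R^N\times\R
\]
have independent coordinates, with $Y$ uniform on $[-1,1]$ and $\Pr(\xi_i\le x)=\exp(-e^{-x-\gamma})$, where $\gamma$ is Euler's constant. Then $X$ is centered and log-concave. The density $f$ of $\xi_i$ satisfies
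\begin{equation}\label{eq:density}
f(x)\le e^{-x},\qquad f(x+t)\ge e^{-t}f(x)\quad(t\ge0).
\end{equation}
For constants $w_i$, indexed by any finite nonempty set,
\begin{equation}\label{eq:maxstable}
\max_i(\xi_i+w_i)\ \text{ has the law of }\ \xi_1+\ln\sum_ie^{w_i}.
\end{equation}
For $t<1$ we have $M(t)\dfn\E e^{t\xi_1}=\Gamma(1-t)e^{-\gamma t}$. The function $\ln M$ and its derivative vanish at $0$, and its second derivative is $\sum_{m\ge1}(m-t)^{-2}$. Together with $\Gamma(x)\le1/x$ on $(0,1]$, this gives
\begin{equation}\label{eq:mgf}
M(t)\le e^{9t^2}\ \ (t\le\tfrac34),\qquad
M(t)\le e^{Ct^2}\ \ (t\le0.99),\qquad
M(t)\le\frac1{1-t}\ \ (0\le t<1).
\end{equation}

Let $q_y\dfn2yY-y^2$. For a finite list $B$ of points of $[-1,1]$, define
\[
g(B)\dfn\E\max_{y\in B}q_y=\tfrac13-\E d_B(Y)^2,
\]
with the convention $g(\emptyset)\dfn-1$. For nonempty $B$, \eqref{eq:maxstable} shows that the estimates $(Le_i,sy)$, $i\le N$, $y\in B$, have reduction $L^2+2\kappa Lg(B)$. Taking for $B$ the midpoints of $m$ equal subintervals gives
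\begin{equation}\label{eq:good}
\GHT(mN)\ge L^2+2\kappa L\,\frac{1-m^{-2}}3,\qquad m\ge1 .
\end{equation}

\subsection{Reduction to Scalar Problems}
The next lemma shows that a linear form in $\xi$ can be replaced, in its upper tail, by a single coordinate.

\begin{lemma}\label{lem:round}
Let $\tau$ exceed a suitable absolute constant. Let $u\in\R^N$ be a unit vector whose largest coordinate is $u_i$. Put $V=\tau$ if $u_i\le1-\tau^{-1/2}$, and $V=\max(\xi_i,\tau)$ otherwise. Then
\[
\E(\ip u\xi-V)_+^2\le C\tau^{-1/2}e^{-\tau}.
\]
\end{lemma}
\begin{proof}
We use the inequality $x_+^2\le2t^{-2}e^{tx}$, valid for $t>0$.

In the first case take $t=1+\tau^{-1/2}\le1.05$. Then $tu_i\le1-1/\tau$. For $l\ne i$ we have $u_l\le1/\sqrt2$, so $tu_l\le\frac34$. By~\eqref{eq:mgf}, $\E e^{t\ip u\xi}\le\tau e^{9t^2}$. The expectation in the lemma is thus at most $C\tau e^{-\tau-\sqrt\tau}$, which suffices.

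In the second case take $t=\tau^{1/4}/2$, and put $\zeta=\sum_{l\ne i}u_l\xi_l$. Since $t^2\sum_{l\ne i}u_l^2\le\frac12$, \eqref{eq:mgf} gives $\E e^{t\zeta}\le e^{9/2}$. Since $V>0$ and $u_i\le1$,
\[
\ip u\xi-V\le\zeta+u_i(\xi_i-V)=\zeta-u_i(\tau-\xi_i)_+ .
\]
For large $\tau$ we have $tu_i\ge2$, and~\eqref{eq:density} gives $\E e^{-2(\tau-\xi_i)_+}\le2e^{-\tau}$. By independence, the expectation is at most $4e^{9/2}t^{-2}e^{-\tau}$.
\end{proof}

Consider an estimate $a=(c,sy)$ with $c\in\R^N$. Its \emph{class} $i(a)$ is the first index at which $c$ has its largest coordinate. Its \emph{label} $\tilde y(a)$ is the point of $[-1,1]$ nearest to $y$ if $c_{i(a)}\ge0.9L$, and is $0$ otherwise.

\begin{prop}\label{prop:reduce}
Let $A$ be a nonempty list of at most $3N$ estimates, and let $B_i$ be the list of labels of its members of class $i$. Then
\begin{equation}\label{eq:reduce}
G(A)\le L^2+2\kappa L\Bigl(\frac1N\sum_{i=1}^Ng(B_i)+\frac1{64}\Bigr)+o(L).
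\end{equation}
\end{prop}
\begin{proof}
Take $\tau=L-\frac14\ln L$. For $a=(c,sy)\in A$ write $c=r_au_a$, with $r_a\ge0$ and $\norm{u_a}=1$; take $u_a=e_1$ if $c=0$. Let $V_a$ be the variable that Lemma~\ref{lem:round} associates with $u_a$. Put
\[
\Delta=\max_{a\in A}(\ip{u_a}\xi-V_a)_+,\qquad T_a=V_a+\Delta .
\]
The lemma gives $\E\Delta^2\le3N\cdot C\tau^{-1/2}e^{-\tau}=O(L^{-1/4})$. Since $\ip{u_a}\xi\le T_a$,
\begin{equation}\label{eq:point}
\ell_a(X)\le T_a^2-(T_a-r_a)^2+s^2q_y .
\end{equation}
Note that $q_y\le1$, and that projecting $y$ onto $[-1,1]$ does not decrease $q_y$.

If $u_a$ falls in the first case of Lemma~\ref{lem:round}, then $V_a=\tau$ and $\ell_a(X)\le T_a^2+s^2$. If it falls in the second case, we claim that $\ell_a(X)\le T_a^2+s^2q_{\tilde y(a)}$. This is immediate from~\eqref{eq:point} when $c_{i(a)}\ge0.9L$. Otherwise, for large $N$, we have $r_a\le0.95L$ and hence $(T_a-r_a)^2\ge(\tau-0.95L)^2\ge s^2$. The claim then follows because $q_0=0$.

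Next, $T_a^2=2LV_a-L^2+2L\Delta+(T_a-L)^2\le2LV_a-L^2+\mathcal E$, where
\[
\mathcal E\dfn2L\Delta+\bigl(\Delta+L-\tau+|\max_i\xi_i-L|\bigr)^2 .
\]
By~\eqref{eq:maxstable} and the bound on $\E\Delta^2$, we have $\E\mathcal E=o(L)$. In both cases, therefore,
\[
\ell_a(X)\le2L\max\bigl(\xi_{i(a)}+\kappa q_{\tilde y(a)},\ \tau+\kappa\bigr)-L^2+\mathcal E .
\]
Take the maximum over $a$, and then the expectation. By Jensen's inequality, adding an independent copy $\xi_0$ of $\xi_1$ to the constant $\tau+\kappa$ can only increase the result. Applying~\eqref{eq:maxstable} conditionally on $Y$, we get
\[
G(A)\le2L\,\E\ln\Bigl(e^{\tau+\kappa}+\sum_{i:\,B_i\ne\emptyset}\ \max_{y\in B_i}e^{\kappa q_y}\Bigr)-L^2+o(L).
\]
For $|y|\le1$ we have $-3\le q_y\le1$, so $e^{\kappa q_y}\le1+\kappa q_y+\frac92\kappa^2$. The $i$th summand thus has expectation at most $1+\kappa g(B_i)+\frac92\kappa^2$. This number is positive also when $B_i$ is empty. It remains to use $\ln x\le L-1+x/N$, together with $e^\tau/N\to0$ and $\frac92\kappa=\frac1{64}$.
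\end{proof}

\subsection{The Scalar Problems and Part (b)}
\begin{lemma}\label{lem:block}
Let $B$ be a list of length $\beta\ge0$ in $[-1,1]$.
\begin{enumerate}
\item[(i)] We have $g(B)\le\beta/8$.
\item[(ii)] If $B$ is empty or has an entry $y$ with $|y|\le\frac1{18}$, then $g(B)\le\frac{14}{81}(\beta-1)$.
\item[(iii)] If $B'$ is a sublist of $B$ of length $\alpha$, then $g(B')+g(B)\le\frac3{16}+\frac{\alpha-1}2+\frac{\beta-2}8$.
\end{enumerate}
\end{lemma}
\begin{proof}
By Theorem~\ref{th:k2} and our convention, lists of length $0$, $1$, $2$, $3$ and at least $4$ have $g$ at most $-1$, $0$, $\frac14$, $\frac8{27}$ and $\frac13$, respectively. Hence $g(B)\le\beta/8$, with slack at least $\frac1{16}$ unless $\beta=2$. Likewise $g(B')\le(\alpha-1)/2$, with slack at least $\frac1{16}$ unless $\alpha=1$. These bounds prove (i). They also prove (ii) for $\beta\ne2$, and (iii) for $(\alpha,\beta)\ne(1,2)$.

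Let $\beta=2$, and let $y$ be an entry of $B$. By symmetry we may assume $y\ge0$. The point $y$ divides $[-1,1]$ into pieces of lengths $1+y$ and $1-y$. A piece of length $l$ contributes at least $l^3/27$ to $\int d_B^2$ if the other entry lies in it, and $l^3/3$ otherwise. Therefore
\[
g(B)\le\frac13-\frac{(1-y)^3}6-\frac{(1+y)^3}{54}\le\frac4{27}+\frac49y-\frac{11}{27}y^2 .
\]
For $y\le\frac1{18}$ this is at most $\frac{14}{81}$, which completes (ii). If $B'$ consists of $y$ alone, then $g(B')=-y^2$, and
\[
g(B')+g(B)\le\frac4{27}+\frac49y-\frac{38}{27}y^2\le\frac4{27}+\frac2{57}<\frac3{16}.\qedhere
\]
\end{proof}

Let $A_m=(a_1,\dots,a_m)$ for an arbitrary sequence. Apply Proposition~\ref{prop:reduce} to $A_N$ and to $A_k$, and apply Lemma~\ref{lem:block}(iii) to each class. The average class sizes are $1$ and $2+O(1/N)$, so
\[
G(A_N)+G(A_k)\le2L^2+2\kappa L\cdot\tfrac7{32}+o(L).
\]
By~\eqref{eq:good}, $\GHT(N)\ge G_N^*\dfn L^2$ and $\GHT(k)\ge G_k^*\dfn L^2+2\kappa L\cdot\frac14$. Hence, for $m=N$ or for $m=k$,
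\begin{equation}\label{eq:deficit}
G(A_m)\le G_m^*-\frac{2\kappa L}{64}+o(L)=G_m^*-\frac L{9216}+o(L).
\end{equation}
Since $G_m^*=(1+o(1))L^2$ and $\ln k\ge L$, the right side is at most $(1-10^{-4}/\ln k)G_m^*$ for large $k$. This proves part (b).

\subsection{Hierarchical Sequences and Part (a)}
Let $a_j=(c^{(j)},sy_j)$, $j\le k$, be a hierarchical sequence. Let $K_j$ be the open Voronoi region of $a_j$ with respect to $\{a_1,\dots,a_j\}$. Since $a_j$ is the centroid of $K_j$, we have $|y_j|\le1$.

\begin{lemma}\label{lem:norm}
For large $N$, we have $\norm{c^{(j)}}\le1.05L$ for all $j\le k$.
\end{lemma}
\begin{proof}
Proposition~\ref{prop:reduce} and Lemma~\ref{lem:block}(i) give $\GHT(k)\le L^2+2\kappa L\cdot\frac{17}{64}+o(L)$. As $\frac{17}{64}<\frac8{27}$, \eqref{eq:good} shows that $\GHT(3N)-\GHT(k)\ge1$ for large $N$. By~\eqref{eq:step} with $m=3N$, each of $a_2,\dots,a_k$ increases the reduction by at least $1/(3N)$.

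Let $2\le j\le k$, write $c^{(j)}=ru$ with $r\ge0$ and $\norm u=1$, and put $p=\Pr(X\in K_j)$. Jensen's inequality and~\eqref{eq:mgf} give
\[
e^{0.99r}\le\E\bigl[e^{0.99\ip u\xi}\mid X\in K_j\bigr]\le C/p .
\]
Since $a_1=0$, we have $h_{\{a_1,\dots,a_{j-1}\}}\ge0$. By~\eqref{eq:centroid}, the increase due to $a_j$ is therefore at most $p\norm{a_j}^2$. Thus
\[
\frac1{3N}\le Ce^{-0.99r}(r^2+s^2).
\]
For large $N$ this is impossible if $r>1.05L$, because $0.99\cdot1.05>1$.
\end{proof}

\begin{lemma}\label{lem:first}
For large $N$, every nonempty class of $(a_1,\dots,a_k)$ contains an estimate whose label is at most $\frac1{18}$ in absolute value.
\end{lemma}
\begin{proof}
Let $a_j$ be the first estimate of class $i$. If $c_i^{(j)}<0.9L$, its label is $0$. So assume that $c^{(j)}_i\ge0.9L$. For $l<j$, the vector $c^{(l)}$ has another coordinate at least as large as its $i$th. Lemma~\ref{lem:norm} then gives $c_i^{(l)}\le1.05L/\sqrt2\le0.75L$.

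For $y\in[-1,1]$ let $K(y)=\{x\in\R^N:(x,sy)\in K_j\}$. This set is defined by the inequalities
\[
2\ip{c^{(j)}-c^{(l)}}{x}+2s^2(y_j-y_l)y>\norm{a_j}^2-\norm{a_l}^2,\qquad l<j .
\]
Replacing $y$ by any $y'\in[-1,1]$ lowers each left side by at most $8s^2=16\kappa L$. Replacing $x$ by $x+te_i$, with $t\ge0$, raises it by at least $0.3Lt$. For $t=54\kappa=\frac3{16}$ we therefore have $K(y)+te_i\subset K(y')$. By~\eqref{eq:density},
\[
\Pr(\xi\in K(y'))\ge e^{-3/16}\Pr(\xi\in K(y)).
\]
So the conditional density of $Y$ given $X\in K_j$ takes values in $[b,e^{3/16}b]$ on $[-1,1]$, for some $b\le\frac12$. Its mean is $y_j$. Hence $|y_j|\le(e^{3/16}-1)b/2<\frac1{18}$.
\end{proof}

Lemma~\ref{lem:block}(ii) now applies to every class, and Proposition~\ref{prop:reduce} gives
\[
\GHI(k)\le L^2+2\kappa L\Bigl(\frac{14}{81}+\frac1{64}\Bigr)+o(L).
\]
Since $\frac14-\frac{14}{81}-\frac1{64}>\frac1{64}$, inequality~\eqref{eq:deficit} holds with $m=k$. This proves part (a).\hfill$\square$

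\begin{remark}\label{rem:modes}
Without log-concavity the loss need not tend to zero. Let $\theta=(e_I,Y/\sqrt8)$, with $I$ uniform on $\{1,\dots,N\}$ and independent of $Y$. Assign an estimate $(c,y/\sqrt8)$ of $\theta$ to the class of the $e_i$ nearest to $c$, and label it by the projection of $y$ onto $[-1,1]$. Given $I=i$, estimates of other classes have squared error at least $\frac12$, so the cost is at least $(\frac13-g(B_i))/8$. Lemma~\ref{lem:block}(iii) gives $J(A_N)+J(A_{2N})\ge\frac{23}{384}$ for every sequence. On the other hand, $\JHT(N)+\JHT(2N)\le\frac{20}{384}$ and $\JMS\le\frac{25}{24}$. For every $N\ge2$, a fraction of at least $1/300$ of the reduction is thus lost at one of the two sizes.
\end{remark}

\section{Proof of Theorem~\ref{th:cost}}\label{app:cost}
We use two known inequalities for a centered log-concave $X$. The first is Gr\"unbaum's inequality (see~\cite{LV}): a half-space whose boundary contains $0$ has probability at most $1-1/e$. The second is the dilation inequality of Lov\'asz and Simonovits~\cite{LS} (see also~\cite{Guedon}): for $y\in\R^n$, $\rho>0$ and $\sigma\ge1$,
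\begin{equation}\label{eq:dilation}
\Pr(\norm{X-y}>\sigma\rho)\le\Pr(\norm{X-y}>\rho)^{(\sigma+1)/2}.
\end{equation}
As in~\cite{LP,ELP}, we bound the progress of one step from below and then solve a recursion. The following lemma is what makes the bound independent of the dimension.

\begin{lemma}\label{lem:dilate}
Let $A$ be a finite set containing $0$, let $y\in\R^n$, and let $0<t\le1$. Then
\[
\E\bigl(d_A(X)^2-t^{-2}\norm{X-y}^2\bigr)_+\le13\,t\,\E\bigl(d_A(X)^2-\norm{X-y}^2\bigr)_+ .
\]
\end{lemma}
\begin{proof}
The claim is trivial if $t\ge\frac1{13}$ or $y\in A$. Otherwise put $\rho=d_A(y)$, $T=\norm{X-y}/\rho$, $F(z)=\Pr(T\le z)$ and $z_0=t/(1-t)\le\frac1{12}$. We have $|d_A(X)-\rho|\le\rho T$. The expectation on the left is therefore at most
\[
\rho^2\E\bigl((1+T)^2-T^2/t^2\bigr)_+\le\frac{\rho^2F(z_0)}{1-t^2}.
\]
The expectation on the right is at least $\rho^2\E(1-2T)_+=2\rho^2\int_0^{1/2}F(z)\,dz$.

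Let $z_0\le z\le\frac12$. Since $\rho\le\norm y$, the event $T\le z$ implies $\ip Xy>0$, so $F(z)\le1-1/e$. By the concavity of $1-e^{-x}$ on $[0,1]$, and then by~\eqref{eq:dilation},
\[
F(z)\ge(1-e^{-1})\ln\frac1{1-F(z)}\ge(1-e^{-1})\,\frac{z+z_0}{2z_0}\,F(z_0).
\]
Integration over $[z_0,\frac12]$ gives
\[
2\int_0^{1/2}F(z)\,dz\ge(1-e^{-1})\,\frac{1+4z_0-12z_0^2}{8z_0}\,F(z_0)\ge(1-e^{-1})\,\frac{1+2t}{8t}\,F(z_0).
\]
The lemma follows, because $(1+2t)(1-t^2)\ge1$ and $8/(1-e^{-1})<13$.
\end{proof}

Write $J_j=\JHI(j)$ and $J_*=\JHT(k)$, and let $C$ be a heterarchical solution. We may assume that $J_k>3J_*$. For $j<k$ and $A=\{a_1,\dots,a_j\}$ we have
\[
d_A(x)^2\le t^{-2}d_C(x)^2+\sum_{c\in C}\bigl(d_A(x)^2-t^{-2}\norm{x-c}^2\bigr)_+ .
\]
Lemma~\ref{lem:dilate} and the optimality of $a_{j+1}$ give $J_j\le t^{-2}J_*+13tk(J_j-J_{j+1})$ for $0<t\le1$. Choose $t^2=3J_*/J_j<1$. By the convexity of $x^{-1/2}$,
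\[
J_{j+1}^{-1/2}-J_j^{-1/2}\ge\frac{J_j-J_{j+1}}{2J_j^{3/2}}\ge\frac1{39k\sqrt{3J_*}} .
\]
Theorem~\ref{th:k2} gives $J_1^{-1/2}\ge1/(k\sqrt{J_*})$, which exceeds the last expression. Summing over $j<k$, we obtain $J_k^{-1/2}\ge1/(39\sqrt{3J_*})$. That is, $J_k\le4563J_*$.\hfill$\square$

\end{document}
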